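# Withholding-Proof Two-Part Pricing for Energy Communities with Substitutable Loads under Operating Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alahmed, Cavraro, Bernstein, and Tong showed that a two-part price maximizes the welfare of an energy community under net energy metering (NEM) and operating envelopes (OEs), while being individually rational and profit neutral. Their theorem takes renewable generation as given. We show that strategic curtailment can destroy almost all of the welfare under their policy. We then change only the non-volumetric charge, so that their conclusions continue to hold and offering all generation is a dominant strategy for every member and every coalition, even with side payments. We assume that utilities are concave and known, that surplus energy can be discarded freely, and that members can neither overstate generation nor be credited for energy they withheld. The result covers every single-period community. It extends to several periods when members know their generation in advance and energy in different periods is a substitute good, as with lossy batteries and deferrable loads. Any one load that violates substitutability can make the result fail. For a single period and coalitions of at most $k$ members of bounded size, we give a closed-form charge. Under a demand elasticity condition, its worst-case extra payment to a member is optimal within a factor $1-1/(2k)$ as the community grows.

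## I. Introduction and Background

An energy community pools the solar generation and flexible loads of its members behind one revenue meter. The distribution system operator (DSO) bills this meter under NEM and limits its imports and exports through OEs. The community operator must set internal charges that respect these limits, recover the DSO's bill, and give every member a reason to stay.

The mechanism of [1] does so with a uniform energy price and a lump-sum reward. Theorem 1 of [1] states that it is a Stackelberg equilibrium attaining the centralized welfare optimum. Its price falls as aggregate generation rises. Hence an exporting member can raise the price by turning down its inverter, and a group can raise it further. The conclusion of [1] leaves both curtailable generation and price-affecting cooperation open.

This paper gives a two-part price under which no group gains by withholding generation. The group may curtail the withheld energy, consume or store it secretly, and share both energy and money. It may not offer energy it lacks or sell energy it did not offer. As in [1], the members' demand information is taken as correct.

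Related community mechanisms establish stability against secession [2], [3], add voltage constraints [4], and schedule stochastic deferrable loads [5]. They also take available generation as given. Work on market power shows that strategic curtailment can be profitable [6], compares withholding under given pricing rules [7], or recovers efficiency as the number of prosumers grows [8].

A second line of work concerns manipulation through endowments. Postlewaite [9] proved that no efficient and individually rational rule is immune to withholding in general exchange economies. Competitive prices remain manipulable with quasi-linear utilities [10], and further impossibilities hold for indivisible goods [11]. Huang et al. [12] deter individual under-reporting in max-flow games, where withheld capacity has no private use.

The closest positive results are serial sharing [13] and Leroux's fixed-path rule for pooling one-input technologies [14]. For a single good, we regard the existence of shares that beat autarky and decrease in the others' inputs as implicit in that work. Those rules rank agents along one dimension, which is not possible when each member has a generation profile and a battery. We also borrow the use of cross-monotone shares against coalitions [15], the lattice method of Topkis [16], and the form of the maximal-domain theorem in [17].

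Our contributions are threefold. First, Theorem 1 strengthens [1, Theorem 1] to deter all coalitions at every community size, with no welfare loss and no subsidy, for any number of substitutable periods. To our knowledge, no such rule was known for several substitute goods. Second, Theorem 2 shows that neither substitutability nor the ban on selling withheld energy can be dropped. Third, Theorem 3 gives nearly matching single-period bounds on the extra payment needed to deter coalitions of bounded size.

We write $\preceq$, $\wedge$, and $\vee$ for the elementwise order, minimum, and maximum, and $x=[x]^+-[x]^-$ for the split into positive and negative parts. A function $f$ is *submodular* if $f(p\wedge q)+f(p\vee q)\le f(p)+f(q)$.

Section II sets up the game, and §III gives the policy and its equilibrium. Section IV studies how deterrence redistributes the value of the community, and §V works through an example. Proofs are in the appendices.

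## II. Energy Sharing with Withholding: Models, Pricing Axioms, and Stackelberg Game

### A. Community Resources and Welfare

There are members $\mathcal N=\{1,\dots,N\}$ and $T$ periods. Member $i$ chooses a device schedule $d_i$ in a nonempty polytope $\mathcal D_i$. The schedule has load profile $H_id_i\in\mathbb R^T$, for a given matrix $H_i$, and concave Lipschitz utility $U_i(d_i)$. The member knows its generation $r_i\in\mathbb R^T$, which is at least a public floor $\underline r_i\succeq0$. Surplus energy can be discarded at no cost, so its net consumption $z_i$ satisfies

$$z_i\succeq H_id_i-r_i. \tag{1}$$

The aggregate $z_{\mathcal N}=\sum_iz_i$ must lie in the envelope $\mathcal Z_{\mathcal N}=[\underline z_{\mathcal N},\overline z_{\mathcal N}]$. It is billed by the tariff

$$P^{\rm NEM}(z)=\pi^+\cdot[z]^+-\pi^-\cdot[z]^-,\qquad \pi^+\succeq\pi^-\succeq0.$$

The centralized optimum is

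$$W(r)=\max\Big\{\sum_iU_i(d_i)-P^{\rm NEM}(z_{\mathcal N}) : d_i\in\mathcal D_i,\ (1),\ z_{\mathcal N}\in\mathcal Z_{\mathcal N}\Big\}.$$

The setting of [1] is $T=1$ and $H_i=\mathbf 1^\top$, with box constraints and additive, strongly concave utilities.

Let $V_i(p)=\max_{d\in\mathcal D_i}\{U_i(d)-p\cdot H_id\}$ be the value of member $i$'s devices at prices $p$.

**Assumption 1 (Substitutes).** Each $V_i$ is submodular on $\mathbb R^T_+$.

This is the standard condition that a higher price in one period does not lower demand in another [18]. It holds automatically when $T=1$. It also holds for the following device models.

**Proposition 1 (Devices).** *Let $U_i$ be a sum of concave Lipschitz functions of the individual coordinates of $d_i$. Let $\mathcal D_i$ be a box intersected with $\{d:M_id\preceq c_i\}$. If each column of $\binom{H_i}{M_i}$ has at most one positive and at most one negative entry, then $V_i$ is submodular.*

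*Proof:* See Appendix A. □

For a lossy battery, $M_i$ has one storage balance row per period. Charging, discharging, and carry-over each take energy from one row and deliver a fraction of it to another. A deferrable load adds a row $-\sum_td_t\le-E$. Both satisfy the column condition.

### B. Benchmark and Pricing Axioms

Outside the community, member $i$ faces $P^{\rm NEM}$ with its own envelope $[\underline z_i,\overline z_i]\ni0$ and earns the maximum surplus $S_i^{\rm NEM}(r_i)$. We assume this problem is feasible at $\underline r_i$. Following [1], we also assume $\sum_i\overline z_i\preceq\overline z_{\mathcal N}$ and $\sum_i\underline z_i\succeq\underline z_{\mathcal N}$.

A *policy* $\chi$ maps each generation profile $r$ to payment functions $P_i$ and a recommended schedule $(d_i(r),z_i(r))_{i\in\mathcal N}$. Each payment is a volumetric charge minus a lump sum. Each recommendation must maximize $U_i(d_i)-P_i(z_i)$ subject to (1), and indifferent members follow it. Denote the resulting surplus by $S_i^\chi(r)$. The axioms of [1] are:

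1. *Uniformity:* all members face the same volumetric charge.
2. *Monotonicity:* this charge is nondecreasing and vanishes at zero.
3. *Individual rationality:* $S_i^\chi(r)\ge S_i^{\rm NEM}(r_i)$.
4. *Profit neutrality:* $\sum_iP_i(z_i(r))=P^{\rm NEM}(z_{\mathcal N}(r))$.

**Definition 1.** A policy is *conforming* if, at every $r$, it satisfies Axioms 1–4 and its schedule respects the OEs and attains $W(r)$.

### C. Marginal Pricing

As in [1], give member $i$ the envelope share $\overline a_i=\overline z_i+(\overline z_{\mathcal N}-\sum_j\overline z_j)/N$, and define $\underline a_i$ likewise. Put

$$R_i(p)=\overline a_i\cdot[p-\pi^+]^+-\underline a_i\cdot[\pi^--p]^+,\qquad J_i(p|r_i)=V_i(p)+R_i(p)+p\cdot r_i.$$

**Lemma 1 (Duality).** *For all $p\succeq0$, $J_i(p|r_i)\ge S_i^{\rm NEM}(r_i)$. There is a constant $\Lambda$, independent of $r$, such that*

$$W(r)=\min_{p\succeq0}\sum_iJ_i(p|r_i)=\min_{p\in[0,\Lambda]^T}\sum_iJ_i(p|r_i). \tag{2}$$

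*If $\pi$ is any minimizer, every welfare-optimal schedule maximizes each $U_i(d_i)-\pi\cdot z_i$ subject to (1), with value $V_i(\pi)+\pi\cdot r_i$.*

*Proof:* See Appendix A. □

For each $r$, fix a minimizer $\pi^*(r)\in[0,\Lambda]^T$ and a welfare-optimal schedule. In the setting of [1], its four-threshold price and induced schedule are such a choice for large $\Lambda$, and $R_i(\pi^*)$ is its reward. We therefore write $\chi^0$ for the policy with payments $\pi^*\cdot z_i-R_i(\pi^*)$. It gives member $i$ the surplus $J_i(\pi^*|r_i)$.

### D. Stackelberg Game with Withholding

The operator commits to a policy. Each member then offers $\hat r_i$ with $\underline r_i\preceq\hat r_i\preceq r_i$, and the policy is applied to $\hat r$.

A member that simply curtails to $\hat r_i$ earns at most $S_i^\chi(\hat r)$, whatever it then consumes. A coalition $\mathcal C$ can do at least as well by using the withheld energy. We let it pool energy and buy more than recommended, but not earn credit by reading below the recommendation. Its best payoff is

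$$\Pi_{\mathcal C}(\hat r|r_{\mathcal C})=\sup\Big\{\sum_{i\in\mathcal C}\big[U_i(d_i)-P_i(z_i)\big] : d_i\in\mathcal D_i,\ z_i\succeq z_i(\hat r),\ \sum_{i\in\mathcal C}(H_id_i-r_i-z_i)\preceq0\Big\}, \tag{3}$$

where $r_{\mathcal C}=(r_i)_{i\in\mathcal C}$.

**Definition 2.** A policy *deters* $\mathcal C$ if $\Pi_{\mathcal C}(\hat r|r_{\mathcal C})\le\sum_{i\in\mathcal C}S_i^\chi(r)$ for all profiles $\hat r\preceq r$ that agree outside $\mathcal C$.

The entries outside $\mathcal C$ are arbitrary. Thus offering everything and following the recommendation is a dominant strategy for a deterred coalition. The policy $\chi^0$ can fail this test badly.

**Proposition 2 (Loss under marginal pricing).** *For every $\epsilon>0$, there is a two-member community in the setting of [1] in which optimal curtailment by one member under $\chi^0$ leaves less than a fraction $\epsilon$ of $W(r)$.*

*Proof:* See Appendix C. □

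## III. Two-Part Pricing and Stackelberg Equilibrium

### A. Withholding-Proof Pricing Policy

List the members repeatedly as $1,\dots,N,1,\dots,N,\dots$, reading member indices modulo $N$. Give each position its own price vector, and require prices to fall along the list:

$$\Psi(m,n|r)=\min\Big\{\sum_{j=m}^nJ_j(p^j|r_j) : \Lambda\mathbf 1\succeq p^m\succeq p^{m+1}\succeq\dots\succeq p^n\succeq0\Big\}. \tag{4}$$

An empty list has value zero. For $i\in\mathcal N$ and $L\ge1$, define

$$S_i^L(r)=\Psi(i,NL|r)-\Psi(i+1,NL|r),\qquad S_i^*(r)=\lim_{L\to\infty}S_i^L(r).$$

**Pricing policy $\chi^*$.** At the offered profile $r$, use the price and schedule of $\chi^0$, and charge

$$P_i(z_i)=\pi^*\cdot z_i-R_i(\pi^*)-\tau_i(r),\qquad \tau_i(r)=S_i^*(r)-J_i(\pi^*|r_i). \tag{5}$$

**Lemma 2 (Shares).** *Under Assumption 1, the limits $S_i^*$ exist and satisfy:*

*(a) $S_i^*(r)\ge S_i^{\rm NEM}(r_i)$;*

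*(b) $S_i^*(r)$ is nonincreasing in $r_j$ for every $j\ne i$;*

*(c) $\sum_iS_i^*(r)=W(r)$.*

*Moreover, $\sum_i|S_i^*-S_i^L|\le\Lambda\ell/L$, where $\ell=\sum_{i,t}\ell_{it}$ and $\ell_{it}$ is a Lipschitz constant of $J_i(\cdot|r_i)$ in $p_t$.*

*Proof:* See Appendix B. □

### B. Structure and Intuitions

*a) A one-way line.* Program (4) prices a line of copies of the members along which energy can only move forward, with backup energy available at price $\Lambda$. Member $i$ receives the value it adds by joining the head of a very long line.

*b) Participation and competition.* The head of the line can decline to trade, which explains (a). It can only sell to those behind it, so more generation there lowers its contribution. This explains (b).

*c) Exact balance.* The $N$ contributions sum to the value of one more copy of the community. Far from the head, a member can buy from the preceding copy of any other member. The one-way restriction then costs nothing at the margin, which explains (c).

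*d) Computation and symmetry.* All the $S_i^L$ are obtained from $N+1$ convex programs with at most $NLT$ price variables each. They depend on how the members are numbered. Averaging over numberings removes this dependence and preserves (a)–(c).

### C. Coalition Problem

The next lemma bounds a coalition's payoff by the true welfare less what the outsiders receive.

**Lemma 3 (Coalition payoff).** *Under Assumption 1, let $\chi$ be a conforming policy with volumetric charge $\pi^*\cdot z_i$. If $\hat r\preceq r$ agree outside $\mathcal C$, then*

$$\Pi_{\mathcal C}(\hat r|r_{\mathcal C})\le W(r)-\sum_{i\notin\mathcal C}S_i^\chi(\hat r).$$

*Hence $\chi$ deters $\mathcal C$ if $\sum_{i\notin\mathcal C}S_i^\chi$ is nonincreasing in $r_{\mathcal C}$.*

*Proof:* See Appendix B. □

### D. Stackelberg Equilibrium and Its Limits

**Theorem 1 (Equilibrium and welfare optimality under withholding).** *In the model of §II with Assumption 1, the policy $\chi^*$ is conforming and deters every coalition. Together with full offers and the recommended schedule, it is a Stackelberg equilibrium that attains $W(r)$ for every $r$. In particular, this holds for every single-period community.*

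*Proof:* See Appendix B. □

The guarantee holds for each realization, so it needs no distribution on $r$. Two of its restrictions are unavoidable.

**Theorem 2 (Limits).**

*(i) Take any member that is a pure load, with $H=I$, $\mathcal D=[0,\overline d]$, and concave Lipschitz utility, whose $V$ is not submodular. There are two members with additive quadratic utilities such that, in the resulting three-member community with zero envelopes and floors, no conforming policy deters each of these two individually.*

*(ii) Suppose the constraint $z_i\succeq z_i(\hat r)$ is removed from (3). Then there is a two-member, single-period community in which no conforming policy with a linear volumetric charge deters each member.*

*Proof:* See Appendix C. □

## IV. Value of Community

The policies $\chi^*$ and $\chi^0$ divide the same total value $W(r)-\sum_iS_i^{\rm NEM}(r_i)$ differently. Deterring a cartel of all sellers can require handing them all of it (Appendix D). If only small groups can collude, a much smaller adjustment suffices.

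Let $T=1$. The right derivative $s_i(\lambda)$ of $J_i(\lambda|r_i)$ is member $i$'s net supply to the other members at price $\lambda$. Total supply and demand are

$$X(\lambda)=\sum_i[s_i(\lambda)]^+,\qquad Y(\lambda)=\sum_i[s_i(\lambda)]^-.$$

Suppose generation is capped so that $s_i(\lambda)\le b$ for all $i$ and $\lambda$, where $b>0$. In the setting of [1], any bound on $r_i+\overline a_i$ will do. For an integer $k\ge1$, set $\kappa=kb$ and

$$\omega(x)=\begin{cases}x,&0\le x\le\kappa,\\ \kappa e^{x/\kappa-1},&x>\kappa.\end{cases}$$

**Pricing policy $\chi^k$.** Use the payment in (5) with

$$\tau_i(r)=\int_{\pi^*}^{\Lambda}\frac{\omega(Y)}{\omega(X)}\Big([s_i]^+-\frac XY[s_i]^-\Big)\,d\lambda, \tag{6}$$

where the integrand is zero if $Y=0$.

**Theorem 3 (Cost of deterring $k$ members).** *Let $T=1$ and $s_i\le b$ as above.*

*(i) The policy $\chi^k$ is conforming and deters every coalition of at most $k$ members.*

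*(ii) Suppose that, for some $B>0$, the profile satisfies $X(\lambda)-Y(\lambda)\ge B(\lambda-\pi^*)$ whenever $\pi^*<\lambda<\Lambda$ and $Y(\lambda)>0$. Then*

$$-\frac{3kb\,[s_i(\pi^*)]^-}{B}\le S_i^{\chi^k}-S_i^{\chi^0}\le\frac{kb^2}{B}.$$

*(iii) For all $n>k$ and $b,B,\epsilon>0$, there are a community of $2n$ members and a profile satisfying these hypotheses with the following property. Every conforming policy $\chi$ that deters all coalitions of at most $k$ members has, at that profile,*

$$\max_i\big(S_i^\chi-S_i^{\chi^0}\big)\ge\Big(k-\frac12\Big)\Big(1-\big(1-\tfrac1k\big)^{n-k}\Big)\frac{b^2}{B}-\epsilon.$$

*Proof:* See Appendix D. □

If the aggregate slope $B$ grows in proportion to $N$ and individual demands are bounded, each bill differs from that of [1] by $O(k/N)$. As $n\to\infty$, the lower bound in (iii) matches the upper bound in (ii) within the factor $1-1/(2k)$.

## V. Numerical Study

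We evaluate the formulas on a hypothetical community of 20 members with $\pi^+=0.2$ and $\pi^-=0.1$ dollars per kWh. Ten sellers have 7 kWh of generation, no load, and envelopes $[-7,0]$. Ten buyers have no generation, utility $d-d^2/20$ on $[0,10]$, and envelopes $[0,1]$. The community envelope is the sum of these.

An aggregate offer $x\le70$ gives the price $0.9-x/100$. With full offers, $\chi^0$ gives each seller 1.40 dollars and each buyer 3.20, against benchmarks of 0.70 and 0.75. A cartel of $k\ge3$ sellers does best by offering only $10+3.5k$ kWh. With $b=7$, formula (6) pays each seller an extra $0.49k\,(1-\tfrac12e^{1-10/k})$ and removes this incentive.

| $k$ | Curtailed under $\chi^0$ (kWh) | Value of community lost under $\chi^0$ | Seller surplus under $\chi^k$ | Buyer surplus under $\chi^k$ |
|---|---|---|---|---|
| 3 | 0.5 | 0.3% | 2.80 | 1.80 |
| 5 | 7.5 | 5.7% | 3.40 | 1.20 |
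| 10 | 25 | 25.8% | 3.85 | 0.75 |

## VI. Conclusion

For substitutable loads, the lump-sum part of a community tariff can remove every coalition's incentive to withhold generation, provided withheld energy earns no credit. The marginal price, the OEs, the four axioms, and exact welfare optimality are all retained.

Several limitations remain. The operator needs individual offers and demand curves, whereas [1] needs only aggregates, and we do not address misreported utilities. The multi-period model assumes that generation is known in advance. The shares protect each member's standalone surplus, but we do not claim that they prevent groups from seceding.

## Appendix A: Duality and Devices

### Proof of Lemma 1

If $(d_i,z_i)$ satisfies (1) and $p\succeq0$, then

$$U_i(d_i)-p\cdot z_i\le U_i(d_i)-p\cdot H_id_i+p\cdot r_i\le V_i(p)+p\cdot r_i. \tag{7}$$

The maximum of $p\cdot z-P^{\rm NEM}(z)$ equals $R_i(p)$ over $[\underline a_i,\overline a_i]\supseteq[\underline z_i,\overline z_i]$, and equals $\sum_iR_i(p)$ over $\mathcal Z_{\mathcal N}$. With (7), this gives $J_i\ge S_i^{\rm NEM}$ and $\sum_iJ_i\ge W$.

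For the reverse inequality, let $x=(d_1,\dots,d_N,z_{\mathcal N})$ range over the polytope $\prod_i\mathcal D_i\times\mathcal Z_{\mathcal N}$. Let $F(x)$ be the welfare and $e(x)=\sum_i(H_id_i-r_i)-z_{\mathcal N}$. Then $W=\max\{F(x):e(x)\preceq0\}$, and this program is feasible because the benchmarks are.

Hoffman's theorem [19] says that the distance from $x$ to a nonempty set $\{x':Ax'\preceq c\}$ is at most $h\|[Ax-c]^+\|_1$, where $h$ depends only on $A$. Since $F$ is Lipschitz, there is therefore a $\Lambda$ independent of $r$ with $F(x)-\Lambda\|[e(x)]^+\|_1\le W$ on the polytope. By the minimax theorem,

$$W=\max_x\min_{p\in[0,\Lambda]^T}\{F(x)-p\cdot e(x)\}=\min_{p\in[0,\Lambda]^T}\sum_iJ_i(p|r_i).$$

This proves (2). At a minimizer and an optimal schedule, (7) must then hold with equality for every $i$, which is the last claim. □

In each of the five price zones of [1], (7) is tight and $z_{\mathcal N}$ maximizes $\pi^*z-P^{\rm NEM}(z)$ over $\mathcal Z_{\mathcal N}$. So the price and schedule of [1] are optimal here too, as stated in §II-C.

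### Proof of Proposition 1

Dualizing $M_id\preceq c_i$ in the same way gives

$$V_i(p)=\inf_{y\succeq0}\Big\{c_i\cdot y+\sum_e\varphi_e\big((H_i^\top p+M_i^\top y)_e\big)\Big\},$$

where $\varphi_e(u)=\max_{d_e}\{U_{ie}(d_e)-ud_e\}$, with the maximum over the $e$th side of the box, is convex. Each argument has the form $\beta u-\beta'v$, where $\beta,\beta'\ge0$ and $u,v$ are coordinates of $(p,y)$. A convex function of such a difference is submodular. Hence the expression in braces is submodular in $(p,y)$. Apply its submodular inequality to $(p,y)$ and $(p',y')$, and take infima over $y$ and $y'$. □

## Appendix B: Proof of the Equilibrium Result

### Proof of Lemma 2

*Step 1: an exchange inequality.* The function $R_j$ is separable, so $V_j+R_j$ is submodular. If $r_j'\preceq r_j$, then

$$(p\wedge q)\cdot r_j+(p\vee q)\cdot r_j'-p\cdot r_j'-q\cdot r_j=[q-p]^+\cdot(r_j'-r_j)\le0.$$

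Consequently,

$$J_j(p\wedge q|r_j)+J_j(p\vee q|r_j')\le J_j(p|r_j')+J_j(q|r_j). \tag{8}$$

*Step 2: monotonicity.* Let $r'\preceq r$ with $r_i'=r_i$, and let $n=NL\le n'=NL'$. Choose $(p^j)_{j=i}^{n'}$ attaining $\Psi(i,n'|r')$ and $(q^j)_{j=i+1}^n$ attaining $\Psi(i+1,n|r)$. Both sequences

$$(p^i,\ p^{i+1}\wedge q^{i+1},\dots,p^n\wedge q^n),\qquad (p^{i+1}\vee q^{i+1},\dots,p^n\vee q^n,\ p^{n+1},\dots,p^{n'})$$

are nonincreasing and lie in $[0,\Lambda]^T$. Use the first in $\Psi(i,n|r)$ and the second in $\Psi(i+1,n'|r')$. The term at position $i$ is unchanged because $r_i'=r_i$, and the terms after position $n$ are unchanged. Applying (8) at the other positions gives

$$\Psi(i,n|r)+\Psi(i+1,n'|r')\le\Psi(i,n'|r')+\Psi(i+1,n|r).$$

That is, $S_i^L(r)\le S_i^{L'}(r')$. So $S_i^L$ is nondecreasing in $L$ and nonincreasing in the other members' generation.

*Step 3: participation.* Dropping the constraint $p^i\succeq p^{i+1}$ gives $\Psi(i,n|r)\ge\min_{p\in[0,\Lambda]^T}J_i(p|r_i)+\Psi(i+1,n|r)$. By Lemma 1, $S_i^L\ge S_i^{\rm NEM}$.

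*Step 4: balance.* Put $\Phi_L=\Psi(1,NL|r)$ and $\Phi_0=0$. By telescoping and periodicity,

$$\sum_iS_i^L=\Psi(1,NL|r)-\Psi(N+1,NL|r)=\Phi_L-\Phi_{L-1}.$$

The constant sequence $p^j=\pi^*$ shows that $\Phi_L\le LW$.

Conversely, cut any feasible sequence into $L$ blocks of length $N$. Let $u^l$ and $v^l$ be the first and last prices of block $l$. All prices in the block lie between them. Comparing each with $u^l$ and using (2), the block costs at least

$$W-\sum_{i,t}\ell_{it}(u^l_t-v^l_t).$$

The sequence is nonincreasing, so $\sum_l(u^l_t-v^l_t)\le\Lambda$ for every $t$. Thus $\Phi_L\ge LW-\Lambda\ell$.

By Step 2, the increments $\Phi_L-\Phi_{L-1}$ are nondecreasing. Their averages $\Phi_L/L$ tend to $W$, so the increments increase to $W$. The $L$th increment is at least $\Phi_L/L\ge W-\Lambda\ell/L$. Each $S_i^L$ is nondecreasing in $L$ and their sum is bounded, so each converges. Passing to the limit gives (a)–(c) and the error bound. □

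### Proof of Lemma 3

Let $\pi=\pi^*(\hat r)$, $p=\pi^*(r)$, $q=p\wedge\pi$, and $\delta=\sum_i(r_i-\hat r_i)\succeq0$. Let $(\hat d_i,\hat z_i)$ be the schedule recommended at $\hat r$, and define

$$f_i(u)=V_i(u)+u\cdot(\hat r_i+\hat z_i)-U_i(\hat d_i),\qquad u\succeq0.$$

This function is submodular. It is nonnegative by (7) and vanishes at $\pi$ by Lemma 1. Hence

$$f_i(q)\le f_i(p)+f_i(\pi)-f_i(p\vee\pi)\le f_i(p).$$

Any deviation allowed in (3) satisfies

$$\sum_{\mathcal C}U_i(d_i)\le\sum_{\mathcal C}\big[V_i(q)+q\cdot(r_i+z_i)\big]=\sum_{\mathcal C}\big[U_i(\hat d_i)+f_i(q)+q\cdot(z_i-\hat z_i)\big]+q\cdot\delta.$$

Member $i$'s bill rises by $\pi\cdot(z_i-\hat z_i)\ge q\cdot(z_i-\hat z_i)$. Therefore

$$\begin{aligned}\Pi_{\mathcal C}(\hat r|r_{\mathcal C})-\sum_{\mathcal C}S_i^\chi(\hat r)&\le\sum_{\mathcal N}f_i(p)+p\cdot\delta\\&=\sum_{\mathcal N}\big[V_i(p)+p\cdot r_i\big]+p\cdot\hat z_{\mathcal N}-\sum_{\mathcal N}U_i(\hat d_i)\\&\le W(r)-W(\hat r).\end{aligned}$$

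The last step uses $p\cdot\hat z_{\mathcal N}\le\sum_iR_i(p)+P^{\rm NEM}(\hat z_{\mathcal N})$ and (2). A conforming policy has $\sum_{\mathcal N}S_i^\chi=W$ at both $\hat r$ and $r$, which gives both claims. □

### Proof of Theorem 1

By Lemma 1, the welfare-optimal schedule is a best response to (5), and it gives member $i$ the surplus $J_i(\pi^*|r_i)+\tau_i=S_i^*$. Axioms 1 and 2 hold because $\pi^*\succeq0$ is common to all members. Axiom 3 is Lemma 2(a). By Lemma 2(c),

$$\sum_iU_i-\sum_iP_i=W=\sum_iU_i-P^{\rm NEM}(z_{\mathcal N}),$$

which is Axiom 4. Lemmas 2(b) and 3 then show that every coalition is deterred.

Finally, no profit-neutral outcome that respects the OEs has total surplus above $W(r)$. So the operator cannot improve on $\chi^*$. □

## Appendix C: Negative Results

### Proof of Proposition 2

Fix $\delta>0$ and $\rho>1/\delta$. Member 1 has generation $\rho$ and no load. Member 2 has no generation and utility $U(d)=(1-(1+d)^{-\delta})/\delta$ on $[0,2\rho]$. Take $\pi^+=1$, $\pi^-=0$, zero floors, and envelopes too wide to bind.

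An offer $x\le\rho$ gives price $U'(x)$, zero rewards, and welfare $U(x)$. Member 1 earns $x(1+x)^{-1-\delta}$, which is uniquely maximized at $x=1/\delta$. As $\rho\to\infty$, the ratio $U(1/\delta)/U(\rho)$ tends to $1-(1+1/\delta)^{-\delta}$. This tends to zero as $\delta\to0$. □

### A necessary condition

Call a member *$(\alpha,\gamma)$-quadratic* if $H=I$, $\mathcal D=[0,\gamma\alpha]^T$, and $U(d)=\sum_t(\alpha d_t-d_t^2/(2\gamma))$. Its device value is $V(p)=\frac\gamma2\|[\alpha\mathbf 1-p]^+\|_2^2$.

**Lemma 4.** *Suppose (2) has a minimizer in $[0,\alpha]^T$ at every profile. If a conforming policy $\chi$ deters $\mathcal C$ and $j\in\mathcal C$ is $(\alpha,\gamma)$-quadratic, then $\sum_{i\notin\mathcal C}S_i^\chi=W-\sum_{i\in\mathcal C}S_i^\chi$ is nonincreasing in $r_j$.*

*Proof:* Let $r'$ be obtained from $r$ by adding $\epsilon>0$ to $r_{jt}$, and let $\pi\in[0,\alpha]^T$ be a minimizer at $r$. By (2), $W(r')\le W(r)+\pi_t\epsilon$. By Lemma 1, $d_{jt}(r)=\gamma(\alpha-\pi_t)$.

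With generation $r'$ and offer $r$, member $j$ can consume $\min\{\epsilon,\gamma\pi_t\}$ more without changing any meter reading. This gains at least $\pi_t\epsilon-\epsilon^2/(2\gamma)$. Deterrence therefore implies

$$\sum_{\mathcal C}\big[S_i^\chi(r')-S_i^\chi(r)\big]\ge W(r')-W(r)-\epsilon^2/(2\gamma).$$

Split any increase in a coordinate of $r_j$ into $m$ equal steps, sum these inequalities, and let $m\to\infty$. □

### Proof of Theorem 2

*(i)* Call the given load member 3, and let $u,u'$ violate submodularity of $V_3$. Choose $\alpha$ larger than all entries of $u,u'$ and than the Lipschitz constant of $U_3$ in the 1-norm. Let members 1 and 2 be $(\alpha,\gamma)$-quadratic.

For every member, zero consumption is optimal in a period priced at $\alpha$ or more. Hence $V_i(p\wedge\alpha\mathbf 1)=V_i(p)$. Since $R_i=0$, Lemma 4 applies.

Welfare is a function $w$ of total generation. For $v\in[0,\alpha]^T$, completing the square in (2) gives

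$$w\big(2\gamma(\alpha\mathbf 1-v)\big)=\gamma\big(T\alpha^2-\|v\|_2^2\big)+\min_{p\in[0,\alpha]^T}\big\{V_3(p)+\gamma\|p-v\|_2^2\big\}.$$

The first term is separable, and the second tends to $V_3(v)$ as $\gamma\to\infty$. So for large $\gamma$, the totals $y=2\gamma(\alpha\mathbf 1-u)$ and $y'=2\gamma(\alpha\mathbf 1-u')$ satisfy

$$w(y\vee y')+w(y\wedge y')>w(y)+w(y'). \tag{9}$$

Suppose a conforming policy deters $\{1\}$ and $\{2\}$. Put $g_i=S_i^\chi-S_i^{\rm NEM}\ge0$ and $G=\sum_ig_i$. Take an optimal schedule for the total $y\wedge y'$, and divide this total as $r^0$ with $r_i^0\succeq d_i$. Every member can carry out its part alone, so $G(r^0)=0$.

Obtain $r^1$ from $r^0$ by giving member 1 an extra $y-y\wedge y'$. Obtain $r^2$ by giving member 2 an extra $y'-y\wedge y'$, and $r^{12}$ by doing both. Lemma 4 yields

$$(g_2+g_3)(r^{12})\le G(r^2),\qquad (g_1+g_3)(r^{12})\le G(r^1).$$

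Thus $G(r^{12})+G(r^0)\le G(r^1)+G(r^2)$. The benchmark terms cancel, and what remains contradicts (9).

*(ii)* Take two $(1,1)$-quadratic members with zero envelopes and floors. Let $r_1=x\in[0,1]$ and $r_2=0$, so that $W=x-x^2/4$. Deterrence with the larger set of deviations implies deterrence as in Definition 2. Lemma 4 and Axiom 3 then force $S_2^\chi=0$ and $S_1^\chi=W$.

At the offer $x=1/2$, member 2 consumes the interior amount $1/4$, so the linear price is $3/4$. If $r_1=1$, member 1 can offer $1/2$ and sell the rest at that price. It earns $7/16+3/8$, which exceeds the $3/4$ it gets from a full offer. □

## Appendix D: Proof of Theorem 3

*(i)* For $X\ge Y>0$, put $w=\omega(Y)/\omega(X)$ and $\theta=wX/Y$. Since $\omega'(x)/\omega(x)=1/\min\{\kappa,x\}$,

$$w=\exp\Big(-\int_Y^X\frac{dx}{\min\{\kappa,x\}}\Big),\qquad \theta=\exp\Big(-\int_Y^X\Big[\frac1\kappa-\frac1x\Big]^+dx\Big). \tag{10}$$

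Both lie in $(0,1]$. For $s\in\mathbb R^N$, define

$$g_i(s)=\begin{cases}[s_i]^+,&X\le Y,\\ w[s_i]^++(1-\theta)[s_i]^-,&X>Y>0,\\ 0,&Y=0.\end{cases}$$

These functions are nonnegative and sum to $\min\{X,Y\}$. The formulas agree at $X=Y$, so each $g_i$ is continuous.

Let $v_i=\min_{[0,\Lambda]}J_i(\cdot|r_i)\ge S_i^{\rm NEM}$. Convexity of $J_i$ gives

$$J_i(\pi^*|r_i)=v_i+\int_0^{\pi^*}[s_i]^+d\lambda+\int_{\pi^*}^\Lambda[s_i]^-d\lambda.$$

Also, $X\le Y$ below $\pi^*$ and $X\ge Y$ above it. Hence

$$S_i^{\chi^k}=v_i+\int_0^\Lambda g_i(s(\lambda))\,d\lambda.$$

This proves Axiom 3. The integrands in (6) sum to zero, so $\sum_iS_i^{\chi^k}=W$. The policy is therefore conforming, as in the proof of Theorem 1.

Now let $|\mathcal C|\le k$ and $j\in\mathcal C$. Raising $r_j$ shifts $s_j(\cdot)$ up and changes no other $s_i$ or $v_i$. By Lemma 3, it suffices to show that $h=\sum_{i\notin\mathcal C}g_i$ is nonincreasing in $s_j$.

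Let $X'$ and $Y'$ be the outsiders' parts of $X$ and $Y$. In the regions $X\le Y$ and $Y=0$, $h$ is constant in $s_j$. Elsewhere $h=wX'+(1-\theta)Y'$. Set $Z=X$ if $s_j>0$ and $Z=Y$ if $s_j<0$, and put $\mu=\min\{\kappa,Z\}$. In both cases (10) gives

$$\frac{\partial h}{\partial s_j}=-\frac{wX'}\mu+\theta\Big(\frac1\mu-\frac1Z\Big)Y'\le\frac w\mu\Big(X-X'-\frac{\mu X}Z\Big)\le0.$$

The first inequality uses $\theta Y'\le\theta Y=wX$. The second uses $X-X'\le\min\{\kappa,X\}\le\mu X/Z$. As $h$ is continuous and piecewise differentiable, it is nonincreasing.

*(ii)* Let $E=X-Y$. By (10), $w\le e^{-E/\kappa}$. Hence

$$\tau_i\le b\int_0^\infty e^{-Bu/\kappa}du=\frac{kb^2}B.$$

The second integrand in (10) is nondecreasing in $x$. Replacing $[Y,X]$ by $[0,E]$ therefore gives $\theta\le E/\omega(E)$. This bound is nonincreasing in $E$ and has integral $3\kappa$ over $(0,\infty)$. Since $[s_i]^-$ is nonincreasing in $\lambda$, we get $-\tau_i\le3\kappa[s_i(\pi^*)]^-/B$.

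*(iii)* Let $\alpha=nb/B$ and $\eta>0$, with zero envelopes and floors. Take $n$ sellers that are $(\alpha,\eta)$-quadratic with generation in $[0,b]$. Take $n$ buyers that are $(\alpha,B/n)$-quadratic with no generation. Put $B'=B+n\eta$ and $c=b^2/B'$.

Total generation $x\le nb$ gives price $\alpha-x/B'$ and welfare $\alpha x-x^2/(2B')$. We have $s_i\le b$, and $X-Y=B'(\lambda-\pi^*)$ wherever $Y>0$. So the hypotheses of (ii) hold.

Consider the profiles in which $m$ *active* sellers generate $b$ and the rest generate nothing. Their price is $\pi_m=\alpha-mb/B'$, and the $m$th active seller adds $b\pi_m+c/2$ to welfare. Let $a_m$ be the surplus of an active seller under $\chi$, averaged over these profiles and over active sellers. Set $a_0=0$.

Let $k_m=\min\{k,m\}$. Choose uniformly an active set of size $m$, a subset $\mathcal C$ of size $k_m$, and a member $j\in\mathcal C$. Apply Lemma 4 as $r_j$ rises from $0$ to $b$. Member $j$'s surplus at $r_j=0$ is nonnegative by Axiom 3. Averaging gives

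$$k_ma_m\ge(k_m-1)a_{m-1}+b\pi_m+c/2.$$

Put $e_m=a_m-b\pi_m$. Since $b\pi_{m-1}=b\pi_m+c$,

$$e_m\ge\Big(1-\frac1{k_m}\Big)e_{m-1}+\Big(1-\frac1{2k_m}\Big)c.$$

Thus $e_m\ge0$ for all $m\ge1$. Iterating from $m=k+1$ to $n$ yields

$$e_n\ge\Big(k-\frac12\Big)\Big(1-\big(1-\tfrac1k\big)^{n-k}\Big)c.$$

When all sellers are active, $\chi^0$ gives each at most $b\pi_n+\eta\alpha^2/2$, while $\chi$ gives some seller at least $b\pi_n+e_n$. Taking $\eta$ small proves (iii). □

In this community the buyers' surplus is zero when no seller is active. By Lemma 4, it stays zero under any conforming policy that deters the coalition of all sellers. This is the claim made at the start of §IV.

## References

[1] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "A decentralized market mechanism for energy communities under operating envelopes," arXiv:2402.17201, 2024.

[2] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," arXiv:2306.13677, 2023.

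[3] A. S. Alahmed and L. Tong, "Resource sharing in energy communities: A cooperative game approach," arXiv:2311.18792, 2023.

[4] A. S. Alahmed, G. Cavraro, A. Bernstein, and L. Tong, "Network-aware and welfare-maximizing dynamic pricing for energy sharing," arXiv:2404.02458, 2024.

[5] M. Jeon, L. Tong, and Q. Zhao, "Price-based distributed scheduling of flexible demands in energy communities," arXiv:2607.15570, 2026.

[6] N. A. Ruhi, K. Dvijotham, N. Chen, and A. Wierman, "Opportunities for price manipulation by aggregators in electricity markets," *IEEE Trans. Smart Grid*, vol. 9, 2018.

[7] N. Eschenbaum and N. Greber, "Market power and platform design in decentralized electricity trading," arXiv:2603.19988, 2026.

[8] Y. Chen, C. Zhao, S. H. Low, and S. Mei, "Approaching prosumer social optimum via energy sharing with proof of convergence," arXiv:2006.10332, 2020.

[9] A. Postlewaite, "Manipulation via endowments," *Review of Economic Studies*, vol. 46, 1979.

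[10] S. Lahiri, "Manipulation of market equilibrium via endowments," MPRA Paper 10026, 2008.

[11] M. Atlamaz and B. Klaus, "Manipulation via endowments in exchange markets with indivisible goods," *Social Choice and Welfare*, vol. 28, 2007.

[12] S. Huang, W. Mei, X. Yang, and Z. Cao, "Mechanism design in max-flows," arXiv:2502.08248, 2025.

[13] H. Moulin and S. Shenker, "Serial cost sharing," *Econometrica*, vol. 60, 1992.

[14] J. Leroux, "Cooperative production under diminishing marginal returns: Interpreting fixed-path methods," *Social Choice and Welfare*, vol. 29, 2007.

[15] H. Moulin and S. Shenker, "Strategyproof sharing of submodular costs: Budget balance versus efficiency," *Economic Theory*, vol. 18, 2001.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research*, vol. 26, 1978.

[17] F. Gul and E. Stacchetti, "Walrasian equilibrium with gross substitutes," *Journal of Economic Theory*, vol. 87, 1999.

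[18] L. M. Ausubel and P. R. Milgrom, "Ascending auctions with package bidding," *Frontiers of Theoretical Economics*, vol. 1, 2002.

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, 1952.
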